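# Inconsistency of Every Efficient Phylogeny Estimator on Some Long Trees with Mild Rate Variation

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Chang showed that distance methods and maximum likelihood can both converge to a wrong tree when rate variation across characters is ignored. We show that the difficulty extends to every method that uses homogeneous data efficiently, on trees where the distance methods succeed. Characters are binary and symmetric. Call a method efficient if its error exponent under homogeneous models is at least a constant times $s^2$, where $s$ is the distance to the nearest model of another topology. Maximum likelihood is efficient. Let $\rho>0$ be the slowest rate and $\rho'$ the infimum of the others. If $\rho'<2\rho$, every topology has branch lengths such that, once the tree is stretched far enough, any given efficient method converges to a tree with no correct split, while uncorrected distance methods converge to the true tree. We find the exact cost of avoiding this. For $p\ge1$, there is a method with error exponent at least a constant times $s^{2p}$ that is consistent on every sufficiently stretched tree if and only if $p\ge2\rho/\rho'$. With five or more taxa, maximum likelihood itself fails on some stretched tree for every nonconstant rate distribution bounded away from zero.

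## 1. INTRODUCTION

Many tree reconstruction methods are designed for characters that all evolve at one rate. Chang [1] proved that a mixture of two rates can make three such methods inconsistent: the least squares method of Barry and Hartigan [2], the four-point method of Cavender and Felsenstein [3], and maximum likelihood. He raised the hope that likelihood might escape because it uses more of the information in the data, and then showed that it fails on the same examples as the distance methods. His main example has the shape that misleads parsimony [4], with two long branches drawn together across a short one.

We ask how large a class of methods can be defeated by rate variation, and whether fuller use of the data helps. On long trees it turns out to be a cause of failure. Two rates, however close, can make any method whose error exponent is comparable to that of maximum likelihood place two sister taxa at opposite ends of the tree and get every split wrong. The distance methods remain consistent on these examples.

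Later work on mixtures has often let the classes of characters have unrelated branch lengths. In that setting Kolaczkowski and Thornton [5] found failures of likelihood by simulation, and Štefankovič and Vigoda [6] proved inconsistency for two nearly equal classes and a very short internal branch. Matsen and Steel [7] found mixtures that coincide with an unmixed model of another topology, and asked when a mixture is merely closer to another topology than to its own. We require the classes to have proportional branch lengths. Two such mixtures on different topologies can coincide [8], but Matsen, Mossel, and Steel [9, Theorem 30] showed that such a mixture cannot equal an unmixed model on a different binary tree. Our results measure how nearly it can do so on long trees.

The usual effect of ignoring rate variation is to attract long branches. For distance methods, Susko et al. [10] traced attraction to concave distortion of distances, which ignored rate variation produces, and repulsion to convex distortion. McTavish et al. [11] studied convex distortion on "twisted" trees whose sister branches are unequal, as ours are. Siddall [12] reported repulsion by likelihood in finite samples. Swofford et al. [13] explained that this was not inconsistency, and Bruno and Halpern [14] found that an oversimplified model biases likelihood toward attraction. In our examples ignored rate variation causes repulsion, and the error persists with unlimited data.

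Section 2 grades methods by how fast their error probabilities decay on homogeneous data. Related bounds for long branches under a correct model appear in [15]. Section 4 gives the main example, with extensions to Jukes–Cantor characters and to likelihood with a fitted gamma distribution. Section 5 shows that the resulting lower bound is exact for binary characters. Section 6 determines the numbers of taxa and the rate distributions, bounded away from zero, for which maximum likelihood is safe on long trees.

The conflict between efficiency and robustness is a classical theme [16]. The plan of approximating a mixture by a Markov model on a wrong tree is Chang's. We also use standard large deviation arguments [17] and the representative quartets of Erdős et al. [18].

## 2. MARKOV MODELS AND EFFICIENT METHODS

Fix $n\ge4$ taxa. A *topology* is an unrooted tree whose leaves are the taxa and whose other nodes have degree 3. Its *splits* are the bipartitions of the taxa made by its internal branches. Two different topologies induce different quartet trees on some four taxa [19].

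Characters take the values $\pm1$. A *Markov model* gives each branch of a topology a length $\nu\in[0,\infty]$, or equivalently a *correlation* $\theta=e^{-2\nu}$. The state at one node is uniform, and the state changes across each branch independently with probability $(1-\theta)/2$. The model is *proper* if all lengths lie in $(0,\infty)$. We identify a model with the distribution it gives to the states $X_I$ of the taxa. A model with an internal branch of length zero belongs to more than one topology.

For a distribution $P$ and a set $S$ of taxa, let $P_S$ be the expectation of $\prod_{I\in S}X_I$. For a Markov model $Q$, this coefficient vanishes when $|S|$ is odd. When $|S|$ is even, there is a unique system of node-disjoint paths that joins the members of $S$ in pairs, and [19]

$$Q_S=\text{the product of the correlations of the branches on these paths}.\tag{2.1}$$

In particular, if the topology of $Q$ induces the quartet $IJ|KL$, then

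$$Q_{IJ}Q_{KL}\ \ge\ Q_{IK}Q_{JL}=Q_{IL}Q_{JK},\tag{2.2}$$

and the inequality is strict when $Q$ is proper.

Put $\|P-Q\|=\max_S|P_S-Q_S|$, and write $\mathrm{KL}(P,Q)=\sum_xP(x)\log[P(x)/Q(x)]$. Then

$$\tfrac12\|P-Q\|^2\ \le\ \mathrm{KL}(P,Q)\ \le\ 2^{n+1}\|P-Q\|^2,\tag{2.3}$$

where the upper bound requires $Q$ to be *nearly uniform*, meaning that $Q(x)\ge2^{-n-1}$ for every pattern $x$. The lower bound follows from Pinsker's inequality. The upper bound follows from $\mathrm{KL}(P,Q)\le\sum_x[P(x)-Q(x)]^2/Q(x)$ and Parseval's identity.

A *method* chooses a topology from $N$ independent characters, whose empirical distribution we call $\hat P$. It *converges to* $T$ if, with probability 1, it chooses $T$ for all large $N$. It is *consistent* if it converges to the true topology. Its *error exponent* at a proper Markov model $Q$ is

$$\liminf_{N\to\infty}\ -\frac1N\log Q^N\{\text{the method does not choose the topology of }Q\}.$$

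The reciprocal of this number measures how many characters are needed, asymptotically, to reduce the error probability by a factor of $e$.

The *margin* $s(Q)$ is the minimum of $\|Q-Q'\|$ over Markov models $Q'$ on other topologies. It is positive by (2.2) and compactness, and it is at most 1. For $p\ge1$, say that a method has *order $p$* if there is a constant $c_0>0$ such that its error exponent is at least $c_0\,s(Q)^{2p}$ at every proper $Q$. The constant may depend on $n$. A method of order 1 is *efficient*. These definitions involve homogeneous models only.

*PROPOSITION 2.1*

*Maximum likelihood over Markov models is efficient. So is the choice of the topology of greatest posterior probability, under any fixed prior probability that charges every nonempty open set of branch lengths on every topology.*

*Proof.* Let $Q$ be proper and let $\varepsilon>0$. For large $N$, an error by either method implies that some $Q'$ on another topology satisfies

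$$\mathrm{KL}(\hat P,Q')\le\mathrm{KL}(\hat P,Q)+2\varepsilon.$$

For maximum likelihood this is immediate. For the posterior it holds because, on a neighborhood of $Q$ of positive prior mass, every pattern $x$ has probability at least $e^{-\varepsilon}Q(x)$.

Since $s(Q)\le\|\hat P-Q\|+\|\hat P-Q'\|$, (2.3) gives $\mathrm{KL}(\hat P,Q)\ge s(Q)^2/8-2\varepsilon$. By the method of types [17], the event $\mathrm{KL}(\hat P,Q)\ge y$ has probability at most $(N+1)^{2^n}e^{-Ny}$. The error exponent is therefore at least $s(Q)^2/8$. ■

A method that is very reliable at $Q$ must give the same answer near $Q$. This is the change of measure used in the converse to Stein's lemma.

*LEMMA 2.2*

*Let $Q$ be a proper Markov model and $P$ any distribution on patterns. If the error exponent of a method at $Q$ exceeds $\mathrm{KL}(P,Q)$, then on characters drawn from $P$ the method converges to the topology of $Q$.*

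*Proof.* Choose $y$ strictly between the two numbers, and let $F_N$ be the event that the method does not choose the topology of $Q$. Then

$$P^N(F_N)\le P^N\Big\{\sum_{k=1}^N\log\frac{P(X^k)}{Q(X^k)}>Ny\Big\}+e^{Ny}Q^N(F_N).$$

The summands are bounded and have mean less than $y$, so both terms decay exponentially. The Borel–Cantelli lemma completes the proof. ■

Taking $P$ to be a proper model on another topology shows that a method consistent for all proper models has exponent at most $2^{n+1}s(Q)^2$ at each nearly uniform $Q$. At these models, which are the only ones used in our lower bound, efficiency thus means optimality up to a constant factor.

## 3. RATE HETEROGENEITY ON LONG TREES

Each character now draws an independent rate $R$. Throughout the paper, $R$ is nonconstant and bounded away from zero. Let $\rho>0$ be the least point of its support, let $\rho'$ be the infimum of the remaining points, and put $\Delta=\rho'-\rho$. If there are finitely many rates, $\rho$ and $\rho'$ are the two slowest. If $R$ has a density, then $\rho'=\rho$.

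Fix a topology $T$ with positive finite branch lengths. For a *stretch* $t>0$, let $P=P^t$ be the mixture in which a character of rate $R$ evolves with all lengths multiplied by $tR$. For an even set $S$, let $\ell(S)$ be the unstretched length of its system of paths. By (2.1),

$$P_S=\varphi(t\,\ell(S)),\qquad\text{where }\varphi(x)=E\,e^{-2Rx}.\tag{3.4}$$

All asymptotic notation refers to $t\to\infty$, and $f\ll g$ means $f/g\to0$. A positive function $f$ has *depth* $x$ if $f(t)=e^{-2t(x+o(1))}$. Whenever we speak of convergence of a method, $t$ is fixed and $N\to\infty$.

*LEMMA 3.1*

*Let $x\ge0$ and $h,k>0$. Then $\varphi(tx)$ has depth $\rho x$. The difference*

$$\varphi(tx)\,\varphi(t(x+h+k))-\varphi(t(x+h))\,\varphi(t(x+k))$$

*is positive for every $t>0$ and has depth $\rho(x+h+k)+\rho'x$.*

*Proof.* The first assertion holds because $R\ge\rho$ and every neighborhood of $\rho$ has positive probability. If $R'$ is an independent copy of $R$, the difference equals

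$$E\Big[e^{-2t(R+R')x}\big(e^{-2tRh}-e^{-2tR'h}\big)\big(e^{-2tRk}-e^{-2tR'k}\big);\ R<R'\Big],$$

which is positive. On the indicated event, $R\ge\rho$ and $R'\ge\rho'$ almost surely, and this gives the required upper bound on the difference. For the lower bound, choose a support point $r>\rho$ arbitrarily close to $\rho'$, and restrict $R$ and $R'$ to small, separated neighborhoods of $\rho$ and $r$. ■

Call a method *stable for $R$* if, for every topology and all positive finite branch lengths, it is consistent under $P^t$ for all sufficiently large $t$. This is a modest requirement, which ordinary distance methods meet with no correction for rates.

*PROPOSITION 3.2*

*With the log-determinant distances of [2, 3], least squares, neighbor joining, and the four-point method applied to every quartet are all stable for $R$.*

*Proof.* As $N\to\infty$, the estimated distance between $I$ and $J$ converges almost surely to

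$$-\tfrac12\log P_{IJ}=t\,[\rho\,\ell(\{I,J\})+o(1)].$$

The methods are unaffected by rescaling the distances, so it suffices that each chooses $T$ on a neighborhood of the tree metric $\rho\ell$. For the four-point method, the relevant inequalities are strict. For least squares, the metrics of each topology form a closed cone, and $\rho\ell$ lies only in the cone of $T$. Neighbor joining chooses $T$ whenever all errors are less than half the shortest branch length [20]. ■

## 4. INCONSISTENCY OF EFFICIENT METHODS

### 4.1. *EXAMPLE WITH EVERY SPLIT WRONG*

The idea is as follows. Let $A$ and $B$ be sisters on unequal branches. At a single rate, the ratio $P_{BC}/P_{AC}$ would be the same for every other taxon $C$. In a mixture it increases slightly with the distance to $C$, since correlations over longer paths come from slower characters. A Markov model can reproduce these ratios exactly by attaching the other taxa at different points of the path from $A$ to $B$. It then misfits the correlations among those taxa. But each of these involves two long branches, and can be far smaller than the effect that has been explained.

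More formally, let $T$ be any topology, and choose taxa $A$ and $B$ adjacent to a common node $v$. Suppose that their branches have lengths $a<b$, and that the other taxa $C_1,\dots,C_m$ lie at distances $x_1<\dots<x_m$ from $v$. Define

$$\Lambda=\min_{i<j}\ell(\{C_i,C_j\}),\qquad \Gamma=\rho(b+x_m)+\Delta(a+x_{m-1}).$$

Let $T^*$ be the caterpillar formed by attaching $C_1,\dots,C_m$, in that order, to a path from $A$ to $B$. Every split of $T^*$ separates $A$ from $B$, and no split of $T$ does. Thus the two topologies have no split in common.

*PROPOSITION 4.1*

*For large $t$ there is a proper, nearly uniform Markov model $Q=Q^t$ on $T^*$ such that*

$$\|P-Q\|\le e^{-2t(\rho\Lambda-o(1))}\qquad\text{and}\qquad s(Q)\ge e^{-2t(\Gamma+o(1))}.$$

*Proof.* For $i<j$, put $\delta_{ij}=P_{AC_i}P_{BC_j}-P_{AC_j}P_{BC_i}$. Lemma 3.1, with $x=a+x_i$, $h=b-a$, and $k=x_j-x_i$, shows that $\delta_{ij}>0$ and that

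$$\delta_{ij}/P_{AC_i}\ \text{ has depth }\ \rho(b+x_j)+\Delta(a+x_i)\le\Gamma.\tag{4.5}$$

Define positive numbers $\alpha_i,\beta_i,\kappa_i$ by

$$\alpha_i\beta_i=P_{AB},\qquad\alpha_i\kappa_i=P_{AC_i},\qquad\beta_i\kappa_i=P_{BC_i}.\tag{4.6}$$

Their depths are $\rho a$, $\rho b$, and $\rho x_i$, so they are less than 1 for large $t$. Since $\alpha_i^2=P_{AB}P_{AC_i}/P_{BC_i}$, the positivity of $\delta_{i,i+1}$ gives $\alpha_{i+1}<\alpha_i$. Give the successive branches of the path from $A$ to $B$ in $T^*$ the correlations

$$\alpha_1,\ \ \alpha_2/\alpha_1,\ \ \dots,\ \ \alpha_m/\alpha_{m-1},\ \ \beta_m,$$

and give the branch leading to $C_i$ the correlation $\kappa_i$. The resulting model $Q$ is proper. By (4.6), it agrees with $P$ on the pairs $AB$, $AC_i$, and $BC_i$.

Every other nonempty even set $S$ contains two taxa $C_i$ and $C_j$. Hence $Q_S\le\kappa_i\kappa_j$, which has depth $\rho(x_i+x_j)\ge\rho\Lambda$. In $T$, at most one path of the system of $S$ passes through $v$, so some path joins two of the taxa $C_1,\dots,C_m$. Hence $P_S\le\varphi(t\Lambda)$. This proves the first bound. All coefficients of nonempty sets tend to zero, so $Q$ is nearly uniform for large $t$.

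Now let $Q'$ be a Markov model on a topology other than $T^*$, and put $u=\|Q-Q'\|$. A topology that induces $AC_i|BC_j$ for all $i<j$ attaches the $C_i$ at distinct nodes of the path from $A$ to $B$, in order, and so is $T^*$. Therefore, by (2.2), some pair $i<j$ satisfies

$$Q'_{AC_i}Q'_{BC_j}-Q'_{AC_j}Q'_{BC_i}\le0.$$

The same expression for $Q$ equals $\delta_{ij}$, and its four factors are at most $P_{AC_i}$. Thus $\delta_{ij}\le4uP_{AC_i}+2u^2$. If $u\le P_{AC_i}$, this gives $u\ge\delta_{ij}/(6P_{AC_i})$. If $u>P_{AC_i}$, the same bound follows from $\delta_{ij}\le P_{AC_i}^2$. The second assertion now follows from (4.5). ■

*THEOREM 4.2*

*Suppose that $1\le p<2\rho/\rho'$. Let $T$ be any topology on $n\ge4$ taxa, with any positive finite internal branch lengths. There is a nonempty open set of terminal branch lengths, of the form described above, for which*

$$p\,\Gamma<\rho\Lambda.\tag{4.7}$$

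*Whenever (4.7) holds, each method of order $p$ converges under $P^t$, for all sufficiently large $t$, to the topology $T^*$, which has no correct split.*

*Proof.* Start with any terminal lengths for which $a<b$ and the $x_i$ are distinct, and add $y$ to the branch leading to each $C_i$. This increases $\Gamma$ by $\rho'y$ and $\Lambda$ by $2y$, so (4.7) holds for large $y$. All these conditions are open.

Given (4.7) and the constant $c_0$ of the method, Proposition 4.1 and (2.3) yield

$$\mathrm{KL}(P,Q)\le2^{n+1}\|P-Q\|^2<c_0\,s(Q)^{2p}$$

for large $t$. Apply Lemma 2.2. ■

For instance, take rates 1 and 1.1 in any positive proportions. On the quartet $AB|CD$, take terminal lengths $1,2,5,6$ and internal length 1. Then $\Gamma=9.7$ and $\rho\Lambda=11$. After enough stretching, maximum likelihood converges to $AC|BD$, while the methods of Proposition 3.2 converge to $AB|CD$.

### 4.2. *FOUR-STATE CHARACTERS*

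The definitions carry over to the Jukes–Cantor model. There a branch has correlation $e^{-4\nu/3}$, and the change of constant can be absorbed into $t$. We use Fourier coefficients over the group $\mathbb Z_2\times\mathbb Z_2$. Each coefficient that does not vanish identically is the product of the correlations over a subforest whose leaves are taxa [19]. Inequality (2.3) and the bound from the method of types hold with $4^n$ in place of $2^n$. The arguments of Sections 2 and 3 are otherwise unchanged.

*THEOREM 4.3*

*Let characters follow the Jukes–Cantor model, and suppose that $1\le p<4\rho/(3\rho')$. Every topology has branch lengths such that each method of order $p$ converges, for all sufficiently large $t$, to a tree with no correct split.*

*Proof.* Construct $Q$ as in Proposition 4.1. The bound on its margin used only pairs and remains valid. So do the bounds on coefficients involving two of the $C_i$, since at most one component of a subforest contains $v$. The only new coefficients involve exactly $A$, $B$, and one $C_i$. They have depth $\rho(a+b+x_i)$ under both $P$ and $Q$.

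Hence (4.7) suffices once $\Lambda$ is replaced by $\min(\Lambda,\,a+b+x_1)$. Adding $y$ to the branches of $A$ and $B$ and $2y$ to the other terminal branches increases this minimum by $4y$ and increases $\Gamma$ by $3\rho'y$. Take $y$ large. ■

### 4.3. *A FITTED GAMMA DISTRIBUTION*

We return to binary characters for the rest of the paper. Chang [1] suggested that likelihood over a family of mixtures should do better than likelihood over Markov models. In our example, fitting a continuous gamma distribution recovers at most one split. A *gamma model* is a mixture whose rates have the gamma distribution of mean 1 and some shape $\omega\in(0,\infty]$, with $\omega=\infty$ denoting a Markov model.

*THEOREM 4.4*

*Suppose that $\rho<\rho'<2\rho$ and $\Gamma<\rho\Lambda$, and let $t$ be sufficiently large. With probability 1, for all large $N$, every gamma model whose likelihood is at least that of the best Markov model has at most one split in common with $T$.*

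*Proof.* Such a model $G$ satisfies $\mathrm{KL}(\hat P,G)\le\mathrm{KL}(\hat P,Q)$, with $Q$ as in Proposition 4.1. By (2.3), for large $N$,

$$\|P-G\|\le e^{-2t(\rho\Lambda-o(1))}.\tag{4.8}$$

Suppose that, along a sequence $t\to\infty$, there are gamma models that satisfy (4.8) and share two splits with $T$. The sides of these splits that omit $A$ and $B$ either are two disjoint pairs or include a set of at least three taxa. In both cases $G$ induces $AB|C_iC_j$ for two pairs $i<j$ with different values of $i$. Pass to a subsequence on which these pairs are fixed.

Put $y_i=-\log G_{AC_i}$ and $h_i=\log(G_{AC_i}/G_{BC_i})$. By (4.5) and (4.8),

$$y_j-y_i\sim2t\rho(x_j-x_i),\qquad h_i\sim h_j\sim2t\rho(b-a),\qquad h_i-h_j\sim\frac{\delta_{ij}}{P_{AC_i}P_{BC_j}}.$$

The last quantity has depth $\Delta(a+x_i)>0$. In particular $h_i\ne h_j$, which excludes $\omega=\infty$ by (2.2).

For finite $\omega$, the number $G_{IJ}^{-1/\omega}$ is an affine function of the fitted path length from $I$ to $J$. The quartet $AB|C_iC_j$ therefore forces

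$$e^{y_i/\omega}\big(e^{h_i/\omega}-1\big)=e^{y_j/\omega}\big(e^{h_j/\omega}-1\big).$$

Taking logarithms and applying the mean value theorem gives, for some $\xi$ between $h_j$ and $h_i$,

$$\frac{h_i-h_j}{y_j-y_i}=1-e^{-\xi/\omega}\sim1-e^{-2t\rho(b-a)/\omega}.$$

The last step is uniform in $\omega$, because $1-e^{-x}$ is increasing, concave, and zero at zero. The right side is the same for our two pairs. The left side has depth $\Delta(a+x_i)$, which differs between them. This is a contradiction. ■

## 5. METHODS THAT ATTAIN THE BOUND

Theorem 4.2 shows that a method stable for $R$ cannot have order less than $2\rho/\rho'$, even if it is designed with knowledge of $R$. We now show that this bound is exact. The first step is to bound the margin of a wrong model in terms of four taxa on which it is wrong.

*LEMMA 5.1*

*Let $Q$ be a proper Markov model on a topology $T'\ne T$. There is a quartet $IJ|KL$, induced by $T'$ and not by $T$, such that $\mu=Q_{IJ}Q_{KL}-Q_{IK}Q_{JL}$ satisfies*

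$$s(Q)\le\frac{\mu}{Q_{IJ}}\qquad\text{and}\qquad s(Q)\le\frac{\mu}{\min(Q_{IK},Q_{IL})}.\tag{5.9}$$

*Both bounds hold under every relabeling of the four taxa that preserves the quartet.*

*Proof.* Each internal branch of $T'$ is surrounded by four subtrees. From each, select the taxon nearest to that branch in the lengths of $Q$, breaking ties by a fixed ordering of the taxa.

These quartets determine $T'$, by the following induction on $n$ (compare [18]). The case $n=4$ is trivial. Otherwise, let $I$ and $J$ be sisters in $T'$, with $I$ preferred by the selection rule. Then $J$ occurs in just one selected quartet, $IJ|KL$. The other quartets are those selected in the tree with $J$ deleted, so they determine that tree. In it, the paths from $I$ to $K$ and $L$ diverge at the neighbor of $I$. Hence $IJ|KL$ forces $J$ onto the terminal branch of $I$, which completes the induction.

Thus $T$ fails to induce some selected quartet $IJ|KL$. Let $\theta$ be the correlation of its central branch. Let $z_I,z_J,z_K,z_L$ be the correlations between the four taxa and the nearer end of that branch, so that

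$$\mu=(1-\theta^2)z_Iz_Jz_Kz_L.$$

Call the four branches adjacent to the central one the *stems*. At any internal node, a system of paths uses either no branch or two.

Set the central correlation to 1, and multiply the correlations of the stems toward $K$ and $L$ by $\theta$. The new model belongs to another topology. A coefficient changes only if its system uses both of these stems. Such a coefficient is at most $z_Kz_L$ and is multiplied by $\theta^2$. Hence

$$s(Q)\le(1-\theta^2)z_Kz_L=\mu/Q_{IJ}.$$

The second bound in (5.9) equals $(1-\theta^2)z_J\max(z_K,z_L)/\theta$. If $z_J\ge\theta$, it follows from the first. Suppose that $z_J<\theta$, and let $\lambda$ be the larger of $\theta$ and the correlation of the stem toward $J$. Divide both of those correlations by $\lambda$, and multiply that of the stem toward $I$ by $\lambda$. Some branch now has correlation 1. It is internal, since a terminal stem toward $J$ would have had correlation $z_J<\theta$. So the new model again belongs to another topology.

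This time a coefficient changes only if its system uses the central branch and the stem toward $J$. Such a coefficient is at most $z_J\theta\max(z_K,z_L)$ and is multiplied by $\lambda^{-2}\le\theta^{-2}$. This gives the second bound. The argument is symmetric in the labels. ■

For $p\ge1$, define a method $M_p$ as follows. If some proper Markov model $Q$ satisfies

$$\|\hat P-Q\|\le s(Q)^p/48,\tag{5.10}$$

choose its topology. Otherwise use least squares. Two models satisfying (5.10) are closer to each other than the larger of their margins, so they have the same topology and the method is well defined.

*THEOREM 5.2*

*The method $M_p$ has order $p$, and it is stable for every $R$ with $2\rho/\rho'\le p$. Consequently, for every $n\ge4$ and $p\ge1$, a method of order $p$ that is stable for $R$ exists if and only if*

$$p\ge2\rho/\rho'.$$

*Proof.* Under a proper model $Q$, an error requires (5.10) to fail. By Hoeffding's inequality, this has probability at most $2^{n+1}\exp\{-Ns(Q)^{2p}/(2\cdot48^2)\}$. Thus $M_p$ has order $p$. By Theorem 4.2, only stability remains to be proved.

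For large $t$, (3.4) and (2.2) show that $P$ lies outside the compact set of Markov models on wrong topologies. For large $N$, every such model $Q$ then satisfies $\|P-Q\|\le2\|\hat P-Q\|$. In view of Proposition 3.2, it suffices to rule out, for large $t$, a proper model $Q$ on a wrong topology with

$$u:=\|P-Q\|\le s^p/24\le s/24,\qquad\text{where }s=s(Q).\tag{5.11}$$

Suppose that such models exist along a sequence $t\to\infty$. We may assume that Lemma 5.1 always supplies the same quartet $IJ|KL$. Name its taxa so that $T$ induces $AB|CD$, with terminal lengths $a\le b$ and $c\le d$, internal length $w>0$, and $a+b\le c+d$. Then $P_{CD}\le P_{AB}$, and $P_{AC}$ is the largest of $P_{AC},P_{AD},P_{BC},P_{BD}$.

The first bound in (5.9) gives $s\le Q_{IJ}$ and $s\le Q_{KL}$. By (5.11),

$$Q_{IJ}\le2P_{IJ},\qquad Q_{KL}\le2P_{KL},\qquad 23u\le\min(P_{IJ},P_{KL})\le P_{AC}.\tag{5.12}$$

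Since $w>0$, it follows that

$$Q_{AB}Q_{CD}\le Q_{IJ}Q_{KL}\le4P_{IJ}P_{KL}\ll P_{AB}P_{CD}.$$

This is impossible if $u<P_{CD}/2$. Hence, for large $t$,

$$P_{CD}\le2u\le s^p/12.\tag{5.13}$$

We claim that $s\le\mu/Q_{AC}$. If $Q$ induces $AC|BD$, this is the first bound in (5.9). If $Q$ induces $AD|BC$, the second bound gives either the claim or $s\le\mu/Q_{AB}$, and we exclude the latter. By (5.12) and (5.13), $P_{CD}<P_{AD}$, so $c>a+w$. Therefore $P_{AB}\ge P_{BC}\ge23u$, and

$$\frac{\mu}{Q_{AB}}\le\frac{8P_{AD}P_{BC}}{P_{AB}}\ll P_{CD}<s.$$

The claim follows.

Put $\delta=P_{AC}P_{BD}-P_{AD}P_{BC}\ge0$. For either wrong quartet,

$$\mu=|Q_{AC}Q_{BD}-Q_{AD}Q_{BC}|\le\delta+6uP_{AC}.$$

Since $Q_{AC}\ge P_{AC}/2$, the claim gives $s\le2\delta/P_{AC}+12u$. By (5.11), $s\le4\delta/P_{AC}$.

If $a=b$ or $c=d$, then $\delta=0$, contradicting $s>0$. Otherwise, by Lemma 3.1, the depth of $(\delta/P_{AC})^p$ is

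$$p\,[\rho(b+w+d)+\Delta(a+w+c)]\ >\ p\rho(d-c)+p\rho'c\ \ge\ \rho(c+d).$$

The last number is the depth of $P_{CD}$. Thus $s^p\ll P_{CD}$, contradicting (5.13). ■

In particular, the single method $M_2$ is stable for every nonconstant rate distribution bounded away from zero. No method of order less than 2 is stable for all of them, or even for all mixtures of two rates that differ by less than one percent.

## 6. MAXIMUM LIKELIHOOD

When $\rho'\ge2\rho$, Theorem 5.2 supplies a stable efficient method. We show that maximum likelihood over Markov models is such a method for four taxa, but never for more.

For four taxa we can locate the boundary of the zone of failure. Consider $AB|CD$ with internal length $w$, labeled so that $a\le b$, $c\le d$, and $a+b\le c+d$.

*THEOREM 6.1*

*If $a<b$, $c<d$, and*

$$\Delta\,(a+w+c)<\rho\,(c-b-w),\tag{6.14}$$

*then maximum likelihood converges to $AC|BD$ for all large $t$. If $a=b$, or $c=d$, or (6.14) is strictly reversed, it is consistent for all large $t$. Hence on four taxa it is stable for $R$ if and only if $\rho'\ge2\rho$.*

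*Proof.* Inequality (6.14) is (4.7) with $p=1$, so the first assertion follows from Theorem 4.2.

Under the hypotheses of the second assertion, Lemma 3.1 gives $\delta/P_{AC}\ll P_{CD}$, with $\delta$ as in Section 5. Solve for the five branch correlations on $AB|CD$ that reproduce $P_{AB},P_{CD},P_{AC},P_{AD},P_{BC}$. Their depths are $\rho a,\rho b,\rho c,\rho d,\rho w$, so for large $t$ they define a nearly uniform model $Q^0$. Its remaining coefficients are $Q^0_{BD}=P_{AD}P_{BC}/P_{AC}$ and $Q^0_{ABCD}=P_{AB}P_{CD}\le P_{ABCD}$. Therefore

$$\|P-Q^0\|\le\max(\delta/P_{AC},\ P_{ABCD}).\tag{6.15}$$

Let $Q$ be a nearest model to $P$ on a wrong topology, and put $u=\|P-Q\|$. Both wrong topologies satisfy $Q_{AB}Q_{CD}\le Q_{AD}Q_{BC}$. Thus either $u\ge P_{CD}/2$ or

$$(P_{AD}+u)(P_{BC}+u)\ge P_{AB}P_{CD}/4\gg P_{AD}P_{BC}.$$

In the first case, both terms in (6.15) are $\ll u$. In the second case,

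$$u\gg\min(P_{AD},P_{BC})\ge P_{BD}\ge\delta/P_{AC}.$$

Moreover $u(P_{AD}+P_{BC}+u)\ge P_{AB}P_{CD}/5$, so

$$u\ge\min\Big\{\Big(\frac{P_{AB}P_{CD}}{10}\Big)^{1/2},\ \frac{P_{AB}P_{CD}}{10(P_{AD}+P_{BC})}\Big\}\gg P_{ABCD},$$

because $P_{ABCD}$ and $P_{AB}P_{CD}$ have the same depth.

Hence $\|P-Q^0\|\ll u$ in both cases. Fix a large $t$ and apply (2.3) to $\hat P$. With probability 1, $Q^0$ eventually has greater likelihood than every model on a wrong topology.

Finally, (6.14) is strictly reversed for all lengths when $\Delta\ge\rho$, and it holds for large $c$ when $\Delta<\rho$. ■

In the zone of failure, the four-point method and parsimony are consistent at *every* stretch. Indeed, there $c>b$ and $d>a$, so Lemma 3.1 gives

$$P_{AB}P_{CD}>\varphi(t(a+c))\,\varphi(t(b+d))>P_{AC}P_{BD}>P_{AD}P_{BC}.$$

The strict convexity of $\varphi$ gives the same chain with sums in place of products. The four-point method converges to the pairing with the largest product, and parsimony to the one with the largest sum.

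A fifth taxon brings a second source of distortion. Agreement between two close sisters is evidence that a character is slow. As a result, a distant pair of sisters and an equally distant single taxon are best attached at different points of the path from $A$ to $B$.

*THEOREM 6.2*

*Let $n\ge5$, and let $R$ be any nonconstant rate bounded away from zero. There is a tree on which maximum likelihood is inconsistent for all large $t$.*

*Proof.* First let $n=5$. Join $A$ and $B$ to a node $v$ by branches of lengths 1 and 2. Join $C$ and $C'$ to a node $v'$ by branches of length 1. Join $v$, $v'$, and $D$ to a central node by branches of lengths 1, 7, and 8. Put $\zeta=\varphi(10t)$ and $\eta=\varphi(16t)$, so that $\zeta^2\ll\eta$.

All distributions considered are invariant under reversal of all signs. They are therefore described by the variables

$$\sigma=X_AX_B,\qquad\tau=X_CX_{C'},\qquad U=X_AX_C,\qquad V=X_AX_D.$$

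Given $(\sigma,\tau)$, the law of $(U,V)$ has the form $(1+fU+gV+hUV)/4$, where $f,g,h$ depend on $(\sigma,\tau)$. Mark their values under $P$ with an asterisk. Under $P$, the pair $(\sigma,\tau)$ is asymptotically uniform, and (3.4) gives $f^*,g^*=O(\zeta)$ and $h^*=O(\eta)$.

Let $\bar g_\sigma=E[V\mid\sigma]$ and $m_\sigma=1/P\{\tau=1\mid\sigma\}$. Since $C$, $C'$, and $D$ are equidistant from $v$, (3.4) gives

$$\bar g_\sigma=\frac{\varphi(10t)+\sigma\varphi(11t)}{1+\sigma P_{AB}},\qquad f^*_{\sigma,1}=m_\sigma\bar g_\sigma,\qquad f^*_{\sigma,-1}=0.\tag{6.16}$$

Here $m_\sigma\to2$. Also, $|m_1-m_{-1}|$ is asymptotic to a constant multiple of $\mathrm{Cov}(\sigma,\tau)=\varphi(5t)-\varphi(3t)\varphi(2t)$, which has depth $5\rho$ by Lemma 3.1.

Consider a Markov model $Q$ in which $C$ and $C'$ are sisters. Under $Q$, the variables $\sigma$ and $\tau$ are independent. If a node on the path from $A$ to $B$ has correlations $\alpha$ and $\beta$ with these taxa, then the conditional mean of $X_A$ times its state, given $\sigma$, is

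$$(\alpha+\sigma\beta)/(1+\sigma\alpha\beta).$$

The coefficient $g=g_\sigma$ is this quantity at the node where $D$ joins the path, times the correlation of that node with $D$. The coefficient $f$ is this quantity at the node where $C$ joins the path, times a factor depending only on $\tau$. On the true topology the two nodes coincide, so

$$f_{1,1}\,g_{-1}=f_{-1,1}\,g_1.\tag{6.17}$$

Up to a constant, the expected log likelihood of $Q$ under $P$ is

$$E\log Q(\sigma,\tau)+E\log(1+fU)+E\log(1+gV)+E\log(1+Z),\tag{6.18}$$

where $Z=(h-fg)UV/[(1+fU)(1+gV)]$. If $f,g,h=O(\zeta)$, then

$$E[Z\mid\sigma,\tau]=\frac{(h-fg)(h^*-fg^*-gf^*+fg)}{(1-f^2)(1-g^2)}=O(\eta\,|h-fg|).$$

For small $Z$ we have $Z-Z^2\le\log(1+Z)\le Z-Z^2/4$. Hence the last term of (6.18) is bounded above by $O(\eta^2)$, and its absolute value is $O(\eta^2)$ if $h=O(\eta)$.

We next construct a model $Q^1$ that maximizes each of the first three terms. Give the path from $A$ to $B$ total correlation $P_{AB}$. Attach $D$ to it as in (4.6), by a branch whose correlation $\kappa$ has depth $9\rho$. This makes $g=\bar g$. Give the branches of $C$ and $C'$ the correlation $\theta=P_{CC'}^{1/2}$, and put $y=2\theta/(1+\theta^2)$. Attach their common node, by a branch of correlation $\kappa'$, at the point of the path specified by

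$$\alpha'\beta'=P_{AB},\qquad\kappa'y\,(\alpha'+\sigma\beta')=m_\sigma\,[\varphi(10t)+\sigma\varphi(11t)]\quad(\sigma=\pm1).$$

These equations give $\kappa'y\alpha'\sim2\varphi(10t)$ and $\kappa'y\beta'\sim2\varphi(11t)$. So $\alpha',\beta',\kappa'$ have depths $\rho,2\rho,8\rho$ and are valid correlations for large $t$.

Under $Q^1$, the variables $\sigma$ and $\tau$ have their true marginal distributions, $g=\bar g$, and $f=f^*$ by (6.16). Furthermore $|h|\le\kappa\kappa'y$, which has depth $18\rho$. Thus the last term of (6.18) is $O(\eta^2)$ for $Q^1$.

Now let $Q$ maximize the expected log likelihood on the true topology. It is at least as good as the model obtained from it by making the three central branches infinite, for which $f=g=h=0$. So its average conditional divergence from $P$, given $(\sigma,\tau)$, is $O(\zeta^2)$. Pinsker's inequality then gives $f,g,h=O(\zeta)$.

Suppose that, along a sequence $t\to\infty$, the value of (6.18) at $Q$ is at least its value at $Q^1$ minus $O(\eta^2)$. Then $Q$ loses only $O(\eta^2)$ in each of the second and third terms. By Pinsker's inequality again, $f=f^*+O(\eta)$ and $g=\bar g+O(\eta)$. Equations (6.16) and (6.17) now imply

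$$\bar g_1\bar g_{-1}\,|m_1-m_{-1}|=O(\zeta\eta).$$

The left side has depth $25\rho$, whereas $\zeta\eta$ has depth $26\rho$. This contradiction shows that $Q^1$ beats every model on the true topology by an amount $\gg\eta^2$.

For $n>5$, attach the additional taxa anywhere by terminal branches of length 16. Extend $Q^1$ by giving them infinite branches. Every coefficient of $P$ involving a new taxon is at most $\eta$, so by the chain rule and (2.3), $\mathrm{KL}(P,Q^1)$ increases by $O(\eta^2)$. The divergence from $P$ of a model on the true topology is at least that of its five-taxon marginal. Thus $Q^1$ is still strictly better than all such models.

Finally, the maximum log likelihood per character on a topology is a finite convex function of the pattern frequencies. It is therefore continuous at $P$, which has full support. The strict comparison passes to $\hat P$ for large $N$, with probability 1. ■

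## 7. DISCUSSION

In Chang's main example, rate variation makes a tree with two separated long branches resemble a homogeneous tree in which they are sisters. Our example runs in the opposite direction. The resemblance is never exact, but its error is much smaller than the margin of the false tree. An efficient method must recognize that false tree from the small differences that define it, and the mixture supplies the same differences. The four-point method is protected because it relies on the faint correlation between the two distant taxa. Estimating that correlation takes far more characters.

Theorem 5.2 shows that this expense cannot be avoided by better design. Measured by the reciprocal of the error exponent, a constant times $s^{-2}$ characters suffice under homogeneous models. If a method must also be stable under arbitrarily slight rate variation, the best power of $s$ that it can guarantee is $s^{-4}$. The loss is incurred on homogeneous data, and it grows as the two slowest rates approach each other.

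The results have definite limits. They concern heavily saturated trees, and the stretch required depends on the tree, the rate distribution, and the method. We make no claim about the size of the effect in alignments of ordinary length. The true rates must be bounded away from zero, which excludes invariable characters and the continuous gamma distribution as generating models. The case of equality in (6.14) is not settled, and the constant $4/3$ in Theorem 4.3 is not shown to be sharp. It would be of interest to know whether a similar conflict arises when all branches are short and the saturation comes from the depth of a large tree.
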